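# Surviving species and the onset of chaos in a large Gaussian Lotka-Volterra system with changing interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability of large Lotka-Volterra (LV) systems is usually studied for interactions that are frozen in time. We consider $n$ species whose interactions are i.i.d. Gaussian processes of variance $1/(\alpha^2n)$, with $\alpha>1/\sqrt2$ and a mean interaction below an explicit positive bound. A fraction $\theta$ of the variance is carried by Ornstein-Uhlenbeck processes with correlation time $\tau$, and the rest is frozen. We let $n\to\infty$ first and then study long times. We compute the proportion $p^*$ of surviving species, which does not depend on $\tau$. We then compare two copies of the community with the same interactions and distinct, exchangeable initial conditions. If $p^*<\alpha^2$, they synchronize for every $\tau$. If $p^*>\alpha^2$, they synchronize when $\tau$ is small and when the matrix is frozen, but for every large finite $\tau$ they separate exponentially fast and stay apart. Slow change thus makes a stable community chaotic. The critical value of $\alpha$ is explicit and increases from $1/\sqrt2$ at $\theta=0$ to May's value $1$ at $\theta=1$.

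## 1 Introduction

May's criterion [May72] predicts that a random community is stable when the number of its species times the variance of its interactions is less than one. In an LV system some species vanish, and the criterion should be applied to those that remain. Statistical physics predicts that this extends stability well beyond May's threshold [OD92, Bun17, Gal18].

Clenet, Massol and Najim [CMN22] proposed equations for the proportion and the distribution of the surviving species. For frozen Gaussian matrices, such equations have since been proved under a global stability condition [AHMN23, GHN24]. The last part of [CMN22] explores numerically a system whose interaction strength changes with time, and asks for a theory of this system and of other kinds of fluctuations.

Two questions arise. Which species survive when the equilibrium keeps moving? Is the community stable whenever each frozen system is? Suweis et al. [SFG+24] found by physics methods that fluctuating interactions favour coexistence. Ferraro et al. [FGM+26] argued, from a solvable linear model and from simulations, that they systematically improve stability. In this article we answer both questions in the limit of many species. The answer to the second is negative, and we determine the threshold at which it fails.

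### Model and assumptions.

We study the system

$$\frac{dx_k}{dt}=x_k\big(1-x_k+(B_t\boldsymbol x)_k\big),\quad k\in[n],\qquad B_t=\frac{A_t}{\alpha(t)\sqrt n}+\frac\mu n\boldsymbol 1\boldsymbol 1^T. \tag{1}$$

The entries of $A_t$ are i.i.d. centered continuous Gaussian processes. Their covariance $\kappa$ satisfies $\kappa(t,t)=1$ and $1-\kappa(t,s)=O(|t-s|)$. The function $\alpha(t)$ is deterministic, measurable and bounded below by a constant $\alpha$. We call this a *general environment* and set

$$\Gamma(t,s)=\frac{\kappa(t,s)}{\alpha(t)\alpha(s)}.$$

The time-dependent model of [CMN22] corresponds to $\kappa\equiv1$. Our sharp results concern the *fluctuating environment*

$$\alpha(t)\equiv\alpha,\qquad \kappa(t,s)=1-\theta+\theta e^{-|t-s|/\tau},\qquad \theta\in[0,1],\ \tau>0. \tag{2}$$

At each instant, $B_t$ then has the law of the frozen Gaussian matrix of [CMN22], whatever $\theta$ and $\tau$.

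Let $Z\sim\mathcal N(0,1)$ have distribution function $\Phi$. For $\alpha>1/\sqrt2$, define $\delta(\alpha)>0$ by $\mathbb E(\delta(\alpha)+Z)_+^2=\alpha^2$. We assume throughout that

$$\alpha>1/\sqrt2\qquad\text{and}\qquad \mu<\delta(\alpha)/\alpha. \tag{3}$$

**Remark 1.** Condition (3) allows every $\mu\le0$. It also contains the admissible set of [CMN22]. Indeed $\alpha^2<1+\delta(\alpha)^2$, so that for $\alpha\ge\sqrt2$,
$$\delta(\alpha)/\alpha>\sqrt{1-\alpha^{-2}}\ge\tfrac12+\tfrac12\sqrt{1-2\alpha^{-2}}.$$

To test stability we follow two solutions $\boldsymbol x,\boldsymbol x'$ of (1) with the same matrices $B_t$, as in [Der87, SGH18, FGM+26]. The pairs $(x_k(0),x'_k(0))$ are independent of these matrices. They are i.i.d. copies of a pair $(x_0,x_0')$ whose coordinates lie in a fixed compact subset of $(0,\infty)$. For the stability results we assume that this pair is *exchangeable*, that is, distributed as $(x_0',x_0)$. Examples are two independent draws from one law, or two small i.i.d. perturbations of one state.

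### Presentation of the main results.

**Stability in a general environment.** Theorem 1 gives the limit of (1) as $n\to\infty$. All our long-time statements concern this limit. We write $D(t)$ for the limit of $\frac1n\sum_k(x_k(t)-x'_k(t))^2$, and say that the copies *synchronize* if $D(t)\to0$. By Theorem 2, exchangeable copies synchronize in every general environment with $\alpha>1$. For Gaussian entries, this covers the sudden and seasonal changes discussed in [CMN22].

**Surviving species.** In the environment (2), Theorem 3 shows that time-averaged abundances converge. Their law is the one predicted in [CMN22], with $\alpha$ replaced by $\alpha/\sqrt{1-\theta}$. The proportion of surviving species is

$$p^*=\Phi(\delta^*),\qquad \delta^*=\delta\big(\alpha/\sqrt{1-\theta}\big), \tag{4}$$

where $\delta^*=\infty$ if $\theta=1$. A surviving species may be extremely rare for long periods, but it always comes back.

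**A sharp threshold for chaos.** Our main result is Theorem 4. In the environment (2), exchangeable copies synchronize for every $\tau$ if $p^*<\alpha^2$. If $p^*>\alpha^2$ and $\tau$ is large, any positive initial distance grows exponentially. It reaches a level independent of $D(0)$ and $\tau$, and stays above that level on average over every window of a length proportional to $\tau$. This is what we call chaos. For $\theta=1$ the threshold is $\alpha=1$, so the constant in Theorem 2 cannot be lowered.

### Notations

For a random variable, $\|\cdot\|$ is the $L^2$ norm and $\|\cdot\|_p$ the $L^p$ norm. For a matrix, $\|\cdot\|$ is the spectral norm. The length of an interval $I$ is $|I|$, and $\bar\tau=\max(\tau,1)$. Constants $c,C>0$ may depend on $\alpha,\mu,\theta$ and on the compact set containing the initial abundances. Unless indicated, they do not depend on $\tau$, on time, or otherwise on the initial law.

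## 2 Mean-field limit and stability results

In this section the environment is general.

**A primer on Gaussian processes.** We use three standard facts; see [Jan97, AT07].

**(G1)** *Interpolation.* Let $G_0,G_1$ be independent centered Gaussian processes with covariances $K_0,K_1$, and let $G_\lambda=\sqrt\lambda\,G_1+\sqrt{1-\lambda}\,G_0$. If $F$ is a $C^2$ functional which, with its first two derivatives, grows at most exponentially, then
$$\frac{d}{d\lambda}\mathbb EF(G_\lambda)=\tfrac12\mathbb E\langle\nabla^2F(G_\lambda),K_1-K_0\rangle .$$

**(G2)** *Cameron-Martin.* Let $G$ be Gaussian with covariance $K$, and suppose that $w^2K-\varphi\otimes\varphi$ is positive semidefinite. The laws of $G$ and $G+\varepsilon\varphi$ are then within $\varepsilon w$ in total variation, and
$$\mathbb P(G\in E)\ge e^{-w^2}\,\mathbb P(G+\varphi\in E)^2,\qquad \Big|\frac{d}{d\varepsilon}\mathbb EF(G+\varepsilon\varphi)\big|_{\varepsilon=0}\Big|\le w\|F(G)\|.$$

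**(G3)** *Maximal inequality.* If $G$ is a continuous Gaussian process, not necessarily centered, with $G(0)=0$ and $\|G(t)-G(s)\|^2\le w|t-s|$, then $\|\max_{s\le t}|G(s)|\|^2\le Cwt$.

**The mean-field equation.** A typical species is expected to follow [RBBC19, SFG+24]

$$\dot x=x(h-x),\qquad h(t)=1+\mu\,\mathbb Ex(t)+\eta(t),\qquad \mathbb E\,\eta(t)\eta(s)=\Gamma(t,s)\,\mathbb E\,x(t)x(s). \tag{5}$$

The second copy $x'$ solves the same equation with a field $\eta'$. The pair $(\eta,\eta')$ is centered Gaussian, independent of $(x_0,x_0')$, and

$$\mathbb E\,\eta(t)\eta'(s)=\Gamma(t,s)\,\mathbb E\,x(t)x'(s). \tag{6}$$

**Theorem 1.** *Assume (3). There is a solution $(x,x')$ of (5)-(6) on $[0,\infty)$ with the following property. For every $T$, both solutions of (1) exist on $[0,T]$ with probability tending to one, and $\frac1n\sum_k\delta_{(x_k,x_k')}$ converges in probability to the law of $(x,x')$ for the quadratic Wasserstein distance on $L^2([0,T])^2$. In particular,*
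$$\frac1n\sum_k(x_k(t)-x'_k(t))^2\longrightarrow D(t):=\mathbb E(x(t)-x'(t))^2$$
*in $L^1([0,T])$, in probability.*

The proof is in Appendix A. From now on we work with this solution and set $m(t)=\mathbb Ex(t)$ and $b(t)=1+\mu m(t)$.

**Lemma 1.** *For every $p<\infty$, $\sup_t\|\max_{[t,t+1]}x\|_p\le C_p$. There is a constant $t_0$ such that $c\le b(t)\le C$ for $t\ge t_0$. The same bounds hold, uniformly in $M>0$, for the truncated equation $\dot x=x(h\wedge M-x)$.*

*Proof.* Let $q=\mathbb Ex^2$, which is locally integrable, and let $\rho=m/\sqrt q\in[0,1]$. Write $\eta(t)=sZ$ with $0\le s\le\sqrt q/\alpha$. Since $x\ge0$, the Cauchy-Schwarz inequality gives $\mathbb E\,xZ\le\sqrt{q/2}$ and $\mathbb E\,x(Z+\delta(\alpha))\le\alpha\sqrt q$. Using also $\delta(\alpha)\le\alpha$, we get

$$\frac{\mu m^2+\mathbb E\,x\eta}{q}\le\mu\rho^2+\min\Big(\frac1{\alpha\sqrt2},\,1-\frac{\delta(\alpha)}\alpha\rho\Big).$$

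By (3), the right side is less than $1$ on all of $[0,1]$. Hence $\dot m\le m-cq\le m-cm^2$, so $m\le C$ and $\int_t^{t+1}q\le C$.

It follows that $\Xi=\int_{(t-1)_+}^{t+1}|h|$ satisfies $\|\Xi\|_p\le C\sqrt p$. Integrating $\frac d{dt}(1/x)\ge1-h/x$ gives $\max_{[t,t+1]}x\le Ce^{\Xi}$, which proves the moment bound.

The lower bound on $b$ is clear if $\mu\ge0$. If $\mu<0$, it follows from $\dot m\le m(1-(|\mu|+c)m)$ with $c=1-1/(\alpha\sqrt2)$. ∎

**The response of a species.** Denote by $X(I)$, $H(I)$, $\eta(I)$ the integrals of $x$, $h$, $\eta$ over an interval $I$. Solving (5) gives

$$X([s,t])=\log\Big(1+x(s)\int_s^te^{H([s,u])}du\Big)=H([s,t])+\log x(s)-\log x(t). \tag{7}$$

The derivative of $x(t)$ with respect to $h(u)$ is $R(t,u)$, where

$$R(t,u)=x(t)e^{-X([u,t])}\mathbf 1_{\{t\ge u\}},\qquad \int_u^\infty R(t,u)\,dt=1-e^{-X([u,\infty))}\le1. \tag{8}$$

Thus $R(\cdot,u)$ is a sub-probability density. Its mass is one exactly when $\int_0^\infty x=\infty$, however rare the species is at time $u$.

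**An identity for two copies.** Assume that $(x_0,x_0')$ is exchangeable, so that $(x,x')$ is exchangeable too. Let
$$\Delta(t,s)=\mathbb E\,(x(t)-x'(t))(x(s)-x'(s)).$$
Let $\tilde\eta$ be an independent copy of $\eta$. Denote by $\mathbb P_\lambda$ the law of the pair obtained when the fields are replaced by $\sqrt\lambda(\eta,\eta')+\sqrt{1-\lambda}(\tilde\eta,\tilde\eta)$, while $b$ and the initial pair are kept. Each coordinate has the same law under every $\mathbb P_\lambda$. Let $\Delta_\lambda$ be the analogue of $\Delta$ under $\mathbb P_\lambda$, so that $\Delta_1=\Delta$, and set

$$\Pi(t,s\,|\,u,v)=\int_0^1\mathbb E_\lambda\big[R(t,u)R'(s,v)\big]\,d\lambda .$$

**Lemma 2.** *We have*

$$\Delta(t,s)=\Delta_0(t,s)+\iint\Pi(t,s\,|\,u,v)\,\Gamma(u,v)\,\Delta(u,v)\,du\,dv, \tag{9}$$

$$c\,D(0)\,\mathbb E[R(t,0)R(s,0)]\le\Delta_0(t,s)\le C\,D(0)\,\mathbb E[R(t,0)R(s,0)]. \tag{10}$$

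*If $\Gamma\ge0$, then $0\le\Delta_0\le\Delta_\lambda\le\Delta$ pointwise.*

*Proof.* Under $\mathbb P_\lambda$, only the cross-covariance of the two fields depends on $\lambda$. By exchangeability it equals $\Gamma(u,v)\big(\mathbb E\,x(u)x(v)-\lambda\Delta(u,v)/2\big)$. Hence (G1) gives

$$\partial_\lambda\Delta_\lambda(t,s)=-2\,\partial_\lambda\mathbb E_\lambda\,x(t)x'(s)=\iint\mathbb E_\lambda[R(t,u)R'(s,v)]\,\Gamma(u,v)\Delta(u,v)\,du\,dv ,$$

and (9) follows. Under $\mathbb P_0$ the two fields coincide. With $H_t=H([0,t])$ we then have

$$x(t)-x'(t)=\frac{(x_0-x_0')e^{H_t}}{(1+x_0\int_0^te^{H_u}du)(1+x_0'\int_0^te^{H_u}du)},\qquad R(t,0)=\frac{x_0e^{H_t}}{(1+x_0\int_0^te^{H_u}du)^2}.$$

This proves (10), because the initial pair is independent of $h$ and bounded away from $0$ and $\infty$.

If $\Gamma\ge0$, then (9) is a Volterra equation with a bounded nonnegative kernel and a nonnegative source. So $\Delta\ge0$, and therefore $\partial_\lambda\Delta_\lambda\ge0$. ∎

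**Theorem 2.** *Consider a general environment satisfying (3) with $\alpha>1$, and an exchangeable initial pair. Then*
$$\iint_{\mathbb R_+^2}|\Delta|\le\frac{C\,D(0)}{1-\alpha^{-2}}\qquad\text{and}\qquad D(t)\xrightarrow[t\to\infty]{}0 .$$

*Proof.* Take absolute values in (9) and integrate over $[0,T]^2$. By (8) and (10), $\iint|\Delta|\le CD(0)+\alpha^{-2}\iint|\Delta|$. Let $T\to\infty$. By Lemma 1, $\|\dot x(t)\|\le C$, so $\Delta$ is Lipschitz. An integrable Lipschitz function vanishes at infinity, hence $D(t)=\Delta(t,t)\to0$. ∎

## 3 Proportion and distribution of the surviving species

From now on the environment is (2).

### 3.1 Time-averaged abundances

**Theorem 3.** *Assume (2) and (3). There is a random variable $y^*$, jointly Gaussian with $\eta$ and distributed as*
$$\frac{1+Z/\delta^*}{1-\mu\,\mathbb E(1+Z/\delta^*)_+},$$
*the denominator being positive, such that for every interval $I\subset[0,\infty)$,*

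$$\big\|X(I)-|I|\,y^*_+\big\|+\big\|H(I)-|I|\,y^*\big\|\le C\sqrt{\bar\tau|I|}. \tag{11}$$

*Almost surely, $\frac1t\int_0^tx\to y^*_+$ and $\frac1t\log x(t)\to\min(y^*,0)$. In particular,*
$$\mathbb P\Big(\int_0^\infty x=\infty\Big)=\mathbb P(y^*>0)=p^*.$$
*The variable $y^*$ is the same for the two copies, even without exchangeability.*

The positive part of $y^*$ has the truncated Gaussian law of [CMN22] with parameters $(\alpha/\sqrt{1-\theta},\mu)$. Section 4 relies on the fact that (11) is uniform in the position of $I$.

### 3.2 Proof of Theorem 3

Set $\sigma=\sqrt{1-\theta}/\alpha<\sqrt2$ and $\Psi(v)=\mathbb E(1+\sqrt vZ)_+^2$. Then $\Psi(0)=1$, and $\Psi'(v)=\Phi(v^{-1/2})$ decreases to $1/2$. Hence $q=\Psi(\sigma^2q)$ has a unique solution $q^*$, and $q\le\Psi(\sigma^2q)$ implies $q\le q^*$. By (4) and concavity,

$$\sigma\sqrt{q^*}=1/\delta^*,\qquad \Psi'(\sigma^2q^*)=p^*,\qquad \gamma:=\sigma^2p^*\le1-1/q^*<1. \tag{12}$$

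By (5) and Lemma 1, every bounded function $g$ with compact support satisfies

$$0\le\Big\|\int g\eta\Big\|^2-\sigma^2\Big\|\int gx\Big\|^2\le C\tau\int g^2. \tag{13}$$

We measure an interval $I\subset[t_0,\infty)$ by $a(I)=\int_Ib$, which is comparable to $|I|$. Note that $H(I)=a(I)+\eta(I)$. We will show that $t\mapsto X([t_0,t])$ is almost a straight line in $L^2(\mathbb P)$.

**Upper bound.** The following lemma is proved in Appendix B.1.

**Lemma 3.** *For every interval $I\subset[t_0,\infty)$, $\ \|X(I)\|^2\le q^*a(I)^2+C\bar\tau a(I)$.*

In particular $\|X(I)\|\le\sqrt{q^*}a(I)+C\bar\tau$.

**Lower bound.** Let $J=[t_0,t]$. By (7) and $X(J)\ge0$,

$$X(J)\ge H(J)_+-|\log x(t_0)|-(\log x(t))_+ , \tag{14}$$

and the last two terms are bounded in $L^2$. Put $s=\|X(J)\|/a(J)$ and $\psi(s)=\|(1+\sigma sZ)_+\|$. By (13) and (14), $s\ge\psi(s)-C/a(J)$. If $s\le\sqrt{q^*}$, the triangle inequality gives
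$$\sqrt{q^*}=\psi(\sqrt{q^*})\le\psi(s)+\frac\sigma{\sqrt2}(\sqrt{q^*}-s).$$
Since $\sigma<\sqrt2$, we obtain in all cases $\|X(J)\|\ge\sqrt{q^*}a(J)-C$.

**Convergence of the averages.** Let $\nu_J=X(J)/\|X(J)\|$ and $I\subset J$. The set $J\setminus I$ consists of at most two intervals, so the two bounds give $\mathbb E[X(I)\nu_J]\ge\sqrt{q^*}a(I)-C\bar\tau$. Expanding the square and using Lemma 3,
$$\|X(I)-\sqrt{q^*}a(I)\nu_J\|^2\le C\bar\tau a(I).$$
Taking $I$ long shows that $\sqrt{q^*}\nu_J$ is Cauchy as $t\to\infty$. Its limit $\bar x$ satisfies $\|\bar x\|^2=q^*$ and $\|X(I)-a(I)\bar x\|^2\le C\bar\tau a(I)$.

Now apply (13) to $g=\mathbf 1_I/a(I)-\mathbf 1_J/a(J)$. We find that $H(J)/a(J)$ converges in $L^2$ to a Gaussian variable $Y$, with $\|H(I)-a(I)Y\|^2\le C\bar\tau a(I)$. By (13) again, $Y\sim\mathcal N(1,\sigma^2q^*)$. By (14), $\bar x\ge Y_+$. Both sides have squared norm $q^*$, so $\bar x=Y_+$.

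Since $a(I)=|I|+\mu\mathbb EX(I)$, we have
$$(1-\mu\mathbb EY_+)\,a(I)=|I|+O(\sqrt{\bar\tau|I|}).$$
So $1-\mu\mathbb EY_+>0$, and (11) holds with $y^*=Y/(1-\mu\mathbb EY_+)$. The part of $I$ in $[0,t_0]$ is handled by Lemma 1.

**Almost sure limits.** By (11) and (G3),

$$\Big\|\max_{s\le t}|H([0,s])-sy^*|\Big\|^2\le C\bar\tau t. \tag{15}$$

The Borel-Cantelli lemma along $t=2^j$ gives $H([0,t])/t\to y^*$ almost surely. The two limits then follow from (7).

**The two copies.** The variables $Y,Y'$ are jointly Gaussian and have the same law. Passing to the limit in (5)-(6) gives $\|Y-Y'\|^2=\sigma^2\|Y_+-Y'_+\|^2$. Let $\rho$ be their correlation. Expanding in Hermite polynomials and using $1-\rho^k\le k(1-\rho)$, we get $\|Y_+-Y'_+\|^2\le p^*\|Y-Y'\|^2$. Since $\gamma<1$, it follows that $Y=Y'$. ∎

## 4 Switching between synchronization and chaos

### 4.1 The threshold

For $\theta<1$, (4) gives
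$$\frac{\alpha^2}{p^*}=(1-\theta)\,\mathbb E\big[(\delta^*+Z)^2\,\big|\,Z>-\delta^*\big].$$
The conditional law of $\delta^*+Z$ has a density proportional to $e^{\delta^*y-y^2/2}$ on $(0,\infty)$, so this expectation increases with $\delta^*$. Hence $\alpha^2-p^*$ has the sign of $\alpha-\alpha_c(\theta)$, where

$$\alpha_c(\theta)=\sqrt{\Phi(\delta_c)},\qquad \delta_c^2+\delta_c\frac{\Phi'(\delta_c)}{\Phi(\delta_c)}=\frac\theta{1-\theta},\quad\delta_c\ge0 .$$

The same holds for $\theta=1$ with $\alpha_c(1)=1$.

| $\theta$ | 0 | 0.1 | 0.25 | 0.5 | 0.75 | 1 |
|---|---|---|---|---|---|---|
| $\alpha_c(\theta)$ | $1/\sqrt2$ | 0.74 | 0.80 | 0.89 | 0.98 | 1 |

**Theorem 4.** *Assume (2) and (3), and let the initial pair be exchangeable.*

*(i) If $\alpha>\alpha_c(\theta)$, that is $p^*<\alpha^2$, then $D(t)\to0$ for every $\tau>0$.*

*(ii) Whatever the sign of $\alpha-\alpha_c(\theta)$, there is $\tau_0>0$ such that $D(t)\to0$ for every $\tau\le\tau_0$.*

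*(iii) If $\alpha<\alpha_c(\theta)$, that is $p^*>\alpha^2$, there are constants $\tau_1,K,c>0$ with the following property. For each $\tau\ge\tau_1$ there is $c_\tau>0$ such that*

$$\frac1{2K\tau}\int_t^{t+2K\tau}D(s)\,ds\ \ge\ \min\big(c,\ c_\tau D(0)\,e^{ct/\tau}\big)\qquad\text{for all }t\ge0 .$$

*The constants depend on the initial law only through the compact set containing it.*

**Remark 2.** Freezing $B_t$ at any instant gives the model with $\theta=0$, which synchronizes by (i) for every $\alpha>1/\sqrt2$. For each $\theta>0$, the range $1/\sqrt2<\alpha<\alpha_c(\theta)$ is nonempty. In this range, slowing the environment down never restores the stability of the frozen system.

### 4.2 Synchronization

In the environment (2) we have $\Gamma\ge0$, hence $\Delta\ge0$. Set
$$\Sigma_1=\iint_{[0,T]^2}\Delta,\qquad \Sigma=\iint_{[0,T]^2}\Gamma\Delta,\qquad \Sigma_2=\int_0^TD .$$
As in Theorem 2, it suffices to bound $\Sigma_1$ uniformly in $T$.

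By (8), the total mass of $\Pi(\cdot\,|\,u,v)$ is at most $\mathbb E[1-e^{-X([u\vee v,\infty))}]$. By Theorem 3, this tends to $p^*$ as $u\vee v\to\infty$. Since $\Delta$ is bounded, (9) gives for every $p>p^*$

$$\Sigma_1\le C'+p\,\Sigma, \tag{16}$$

where $C'$ may depend on $p$ and $\tau$ but not on $T$.

*Proof of (i).* Choose $p<\alpha^2$ and use $\Sigma\le\alpha^{-2}\Sigma_1$. ∎

*Proof of (ii).* We show in Appendix B.2 that

$$\sup_{\tau\le1}\ \sup_{u\ge0}\ \mathbb E\int_u^\infty R(t,u)^2dt<\infty. \tag{17}$$

Let $\tau\le1$ and integrate (9) along the diagonal. By (10), (17) and the Cauchy-Schwarz inequality, $\Sigma_2\le C+C\Sigma$. Moreover $\Delta(u,v)\le\frac12(D(u)+D(v))$, so (2) gives $\Sigma\le\sigma^2\Sigma_1+4\tau\Sigma_2$.

By (12), we can choose $p>p^*$ with $\sigma^2p<1$. Then (16) yields $\Sigma\le C''+(\sigma^2p+4C\tau)\Sigma$, with $C''$ independent of $T$. For small $\tau$ this bounds $\Sigma$, and hence $\Sigma_1$. ∎

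### 4.3 Chaos

Assume that $p^*>\alpha^2$, which forces $\theta>0$. Fix $p$ with $\alpha^2<p<p^*$, and note that $p>1/2$. By (11), there are $K\ge1$ and $c_0>0$ such that, for $\tau\ge1$ and $\Lambda=K\tau$,

$$\mathbb P(X(I)\ge c_0\Lambda)\ge p\quad\text{and}\quad\int_Im\ge c_0\Lambda/2\qquad\text{whenever }|I|\ge\Lambda/3. \tag{18}$$

Let $I_j=[j\Lambda,(j+1)\Lambda]$, let $I_j^-$ be its first third, and set

$$N_j=\frac1{\Lambda^2}\iint_{I_j^2}\Delta=\frac{\|X(I_j)-X'(I_j)\|^2}{\Lambda^2}\le\frac1\Lambda\int_{I_j}D. \tag{19}$$

We will show that $N_j$ grows geometrically as long as it is small. Throughout, $\tau$ is large and $j\ge1$.

**A Markov chain of times.** For $e>0$ let
$$S(u,e)=\inf\{t\ge u:X([u,t])\ge e\}\in[u,\infty],$$
and define $S'$ in the same way from $x'$. If $e$ is a standard exponential variable, then given $x$ the time $S(u,e)$ has density $R(\cdot,u)$ on $[u,\infty)$. So $\Pi$ is the transition density of the chain

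$$(U_{i+1},U'_{i+1})=\big(S(U_i,e),\,S'(U'_i,e')\big).$$

Each step uses a new pair $(x,x')$ of law $\mathbb Q=\int_0^1\mathbb P_\lambda\,d\lambda$ and new independent exponentials $e,e'$. The value $\infty$ is absorbing.

In (9), each step is weighted by $\Gamma(U_i,U_i')$. This weight is close to $\alpha^{-2}$ when $|U_i-U_i'|\ll\tau$, and a step is finite with probability at least about $p$. We therefore gain a factor $p/\alpha^2>1$ per step, provided we can bring the two times together and keep them close. Both tasks use the following shifts.

**Lemma 4.** *Let $f\in C_c^1(\mathbb R)$ and $\varphi(t)=f((t-s)/\Lambda)\,m(t)$. Under $\mathbb P_\lambda$, the shift $(\varphi,\varphi)$ of the two fields satisfies (G2) with a constant $w$ that depends on $f$ but not on $s,\tau,\lambda$.*

*Proof.* Consider the random pair equal to the original $(x,x')$ with probability $\lambda$, and to $(x,x)$ otherwise. The covariance of the fields is $\Gamma$ times the second-moment kernel of this pair. In the semidefinite order, that kernel dominates $(m,m)\otimes(m,m)$, and $\Gamma$ dominates $\theta\alpha^{-2}e^{-|t-t'|/\tau}$.

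In the reproducing kernel space of $e^{-|t-t'|/\tau}$, a function $g$ has squared norm $\frac12\int(g^2/\tau+\tau\dot g^2)$. For $g=f((\cdot-s)/\Lambda)$, this does not depend on $s$ or $\tau$. The Schur product theorem concludes. ∎

**Bringing the two times together.** We use a species that stays rare for a whole window and then returns.

**Lemma 5.** *Let $\mathcal E_j$ be the event that $X(I_j\cup I^-_{j+1})\le1$ and $X(I_{j+1})\ge2$, and that the same holds for $X'$. Then $\mathbb Q(\mathcal E_j)\ge c$.*

*Proof.* Fix $\lambda$. Let $s=(j-1)\Lambda$ and $\hat I=[s,s+3\Lambda]$. Let $\mathcal G$ be the event that both copies satisfy
$$X(I_{j-1})\ge c_0\Lambda,\qquad\int_{\hat I}(|h|+x)\le C_0\Lambda .$$
By (18) and Markov's inequality, $\mathbb P_\lambda(\mathcal G)\ge p-1/2>0$ if $C_0$ is large. On $\mathcal G$, each copy takes a value in $[c_0,C_0]$ somewhere in $I_{j-1}$. Hence $|\log x(s)|\le2C_0\Lambda$ by (7).

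Choose $f\in C^1$ supported in $[0,4]$ such that:

- $-M_1\le f\le0$ on $[0,7/3]$, with $f=-M_1$ on $[1/3,2/3]$;
- $f\ge0$ on $[7/3,4]$, with $f=M_2$ on $[8/3,3]$.

Shift both fields by the corresponding $\varphi$, and mark the new quantities with a tilde. The value $x(s)$ is unchanged. On $\mathcal G$, for $t\in I_j\cup I_{j+1}^-$,
$$\log\tilde x(t)\le3C_0\Lambda-c_0M_1\Lambda/2\le-\Lambda$$
if $M_1$ is large. This gives $\tilde X(I_j\cup I^-_{j+1})\le1$.

For $u$ in the last unit of time of $\hat I$,
$$\tilde H([s,u])\ge-C_0\Lambda-CM_1\Lambda+M_2(c_0\Lambda/2-C).$$
By (7), $\tilde X(\hat I)\ge C_0\Lambda+2$ if $M_2$ is large. The shift is nonpositive up to the end of $I_j$, so $\tilde X(I_{j-1}\cup I_j)\le C_0\Lambda$. Thus $\tilde X(I_{j+1})\ge2$.

On $\mathcal G$ the shifted pair therefore lies in $\mathcal E_j$. Lemma 4 and (G2) conclude. ∎

Let $\mathbb P^*$ be the law of the chain started from $U_0=U_0'$, with density proportional to $m$ on $I^-_{j+1}$. Let $\mathcal F$ be the event that the first step uses a pair in $\mathcal E_j$ and exponentials $e,e'\le1$. Then $\mathbb P^*(\mathcal F)\ge c$, and $U_1,U_1'\in I_{j+1}$ on $\mathcal F$.

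On $\mathcal E_j$, formula (8) gives $R(\cdot,u)\ge\exp(-1)R(\cdot,U_0)$ for every $u\in I_j$, and likewise for $R'$. So the first step from any point of $I_j^2$ dominates $\exp(-2)$ times the first step under $\mathbb P^*$ restricted to $\mathcal F$. Also, $\Gamma\ge\alpha^{-2}\exp(-K)$ on $I_j^2$. Iterating (9), in which every term is nonnegative, we obtain for every $k\ge0$ and every interval $J$

$$\iint_{J^2}\Delta\ \ge\ c\,\Lambda^2N_j\ \mathbb E^*\Big[\prod_{i=1}^k\Gamma(U_i,U_i')\,;\ \mathcal F,\ U_{k+1},U'_{k+1}\in J\Big], \tag{20}$$

where $c$ does not depend on $k$. Taking $k=0$ and $J=I_{j+1}$ gives, for some $c_1\in(0,1)$,

$$N_{j+1}\ge c_1N_j. \tag{21}$$

**Keeping the two times close.** Fix $k$. Let $J=I_{j+1}\cup\dots\cup I_{j+k+2}$ and let $\beta$ be its right endpoint. Set $V_i=U_i\wedge\beta$ and $V_i'=U_i'\wedge\beta$.

**Lemma 6.** *Consider any sequence of values of $\tau$, indices $j$ and initial laws along which $\tau\to\infty$ and $\iint_{J^2}\Delta=o(\tau^2)$. For each fixed $i$, $|V_i-V_i'|/\tau\to0$ in $\mathbb P^*$-probability.*

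*Proof.* Constants may depend on $k$ here. By Lemma 4, we can fix a shift $\varphi\ge0$ with $\varphi=m$ on $J$ and $w\le C$. Call a sequence of functions $g:J\to[0,1]$, extended by zero outside $J$, *negligible* if $\int_Jgm=o(\tau)$.

*Step 1: if $g$ is negligible, then $\mathbb E^*g(U_i)\to0$.* For $i=0$ this follows from (18). By induction, it suffices to show that $\hat g(u)=\int_Jg(t)\,\mathbb ER(t,u)\,dt$ is negligible. By (G2), Hölder's inequality and Lemma 1,
$$\mathbb E\int R(t,u)\varphi(u)\,du\le C\|x(t)\|\le C\,m(t)^{1/3}\|x(t)\|_4^{2/3}\le C\,m(t)^{1/3}.$$
Hence
$$\int_J\hat gm\le C\int_Jg\,m^{1/3}\le C|J|^{2/3}\Big(\int_Jgm\Big)^{1/3}=o(\tau).$$

*Step 2: the landing time hardly depends on the level $e$.* Write $\bar S=S\wedge\beta$. Let $M\to\infty$ with $M=o(\tau)$. We claim that
$$g(u)=|J|^{-1}\,\mathbb E\big[\bar S(u,M)-\bar S(u,\exp(-M))\big]$$
is negligible.

Put $\ell=\sqrt{M\tau}$ and $\varepsilon=3M/\ell\to0$. For $u\in J$, define $u^+\in J$ by $\int_u^{u^+}m=\ell$, and set $u^+=\beta$ if there is no solution. Let $\tilde x\ge x$ be the solution with field $h+\varepsilon\varphi$, and let $t$ be the value of $\bar S(u,M)$ for $\tilde x$. Suppose that $t>u^+$. For $s\in[u^+,t]$, (7) gives
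$$\log\frac{\tilde x(s)}{x(s)}\ge\varepsilon\int_u^s\varphi-\tilde X([u,s])\ge3M-M=2M.$$
So $X([u^+,t])\le M\exp(-2M)<\exp(-M)$. In all cases, therefore, $t\le\bar S(u^+,\exp(-M))$.

Let $F(u)=\mathbb E\bar S(u,\exp(-M))$. The total variation bound in (G2) now yields
$$\mathbb E\bar S(u,M)\le F(u^+)+C\varepsilon|J|.$$
The function $F$ is nondecreasing with values in $J$. In the coordinate $\int^um$, the map $u\mapsto u^+$ is a translation by $\ell$, stopped at the end of $J$. Hence $\int_J(F(u^+)-F(u))\,m(u)\,du\le\ell|J|$. We conclude that $\int_Jgm\le\ell+C\varepsilon\tau=o(\tau)$.

*Step 3: induction on $i$.* We have $V_0=V_0'$. Assume the lemma for $i$, and let $(x,x'),e,e'$ be the data of the next step. By Lemma 2, for each deterministic interval $I\subset J$,
$$\mathbb E_{\mathbb Q}(X(I)-X'(I))^2=\int_0^1\iint_{I^2}\Delta_\lambda\,d\lambda\le\iint_{J^2}\Delta=o(\tau^2).$$
Moreover $X(I)\le|I|^{1/2}(\int_Jx^2)^{1/2}$ and $\mathbb E\int_Jx^2\le C\tau$, and likewise for $x'$. Approximating endpoints on a finite grid, we get
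$$\tau^{-1}\sup_{I\subset J}|X(I)-X'(I)|\to0\quad\text{in probability}.$$
Let $I^*$ be the interval between $V_i$ and $V_i'$. By the induction hypothesis, $X'(I^*)/\tau\to0$ in probability too. So there is a deterministic $M\to\infty$, with $M=o(\tau)$, such that with probability tending to one
$$\sup_{I\subset J}|X(I)-X'(I)|\le\frac M3,\qquad X'(I^*)\le\frac M3,\qquad e\ge\exp(-M),\qquad e'\le\frac M3 .$$

On this event $V_{i+1}\ge\bar S(V_i,\exp(-M))$. We also have $V'_{i+1}\le t:=\bar S(V_i,M)$. Indeed, if $t<\beta$, then $X'([V_i,t])\ge2M/3$. This forces $t>V_i'$ and $X'([V_i',t])\ge M/3\ge e'$. Thus
$$(V'_{i+1}-V_{i+1})_+\le\bar S(V_i,M)-\bar S(V_i,\exp(-M)).$$
Since $x$ is independent of $U_i$, the right side has expectation $|J|\,\mathbb E^*g(U_i)$. This is $o(\tau)$ by Steps 1 and 2. Exchanging the two copies finishes the proof. ∎

**Proof of Theorem 4 (iii).** By (18), given the past and $U_i<\infty$, we have $U_{i+1}-U_i\le\Lambda$ with probability at least $p(1-\exp(-c_0\Lambda))$. The event
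$$\mathcal F\cap\{U_{i+1}-U_i\le\Lambda\text{ for }1\le i\le k\}$$
therefore has probability at least $cp^k-o(1)$. On this event $U_{k+1}\le\beta-\Lambda$.

In the setting of Lemma 6, outside a further event of vanishing probability, we also have $U'_{k+1}\in J$ and $\Gamma(U_i,U_i')=\alpha^{-2}-o(1)$ for $i\le k$. So (20) and the triangle inequality give

$$(k+2)^2\max_{1\le i\le k+2}N_{j+i}\ \ge\ \frac1{\Lambda^2}\iint_{J^2}\Delta\ \ge\ \big(c_2\,(p/\alpha^2)^k-o(1)\big)N_j,$$

where $c_2$ does not depend on $k$. Choose $k$ with $c_2(p/\alpha^2)^k\ge3(k+2)^2$, and put $L=k+2$. The sequence in Lemma 6 was arbitrary. Hence there are $d_0,\tau_1>0$ such that, for all $\tau\ge\tau_1$, all $j\ge1$ and all initial laws,

$$\max_{1\le i\le L}N_{j+i}\ge\min(2N_j,\,d_0). \tag{22}$$

Iterate (22) from $j=1$, and use (21) between the indices that it selects. This gives
$$N_j\ge c_1^L\min\big(2^{(j-1)/L-1}N_1,\ d_0\big)\qquad(j\ge1).$$

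Finally, $\int_0^{2\Lambda}|h|\le C\Lambda$ with probability at least $1/2$. In that case $R(\cdot,0)\ge\exp(-C\Lambda)$ on $I_1$. By Lemma 2, $N_1\ge c_\tau D(0)$. Every interval of length $2\Lambda$ contains some $I_j$ with $j\ge1$, and (19) concludes. ∎

## 5 Discussion

For a frozen matrix, the condition $p^*<\alpha^2$ is the familiar one of [OD92, Bun17, Gal18]: it is May's criterion for the species present at equilibrium. Theorem 4 shows that, in a slowly fluctuating environment, the count must include every species that will ever return. The reason is formula (8). A rare species stores a perturbation in its log-abundance and passes all of it on to the community when it recovers. Fluctuations thus increase the number of survivors, and under slow change this same increase causes instability. Even in the chaotic phase, the set of survivors and their mean abundances do not depend on the initial condition.

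A related alternation of rare and abundant periods was described by Arnoulx de Pirey and Bunin [AB24], for frozen interactions beyond the stability threshold. Chaos caused by forcing is also classical in small predator-prey models [RMK93]. The combination of frozen and fluctuating interactions was suggested in [SFG+24], and an analytical description of the transition between two copies was left open in [FGM+26]. The LV simulations there use a saturating response and $\tau=1$, so they do not conflict with our theorem. Part (iii) shows, however, that stabilization by temporal variability is not a general property of LV systems.

Several questions remain open. We have not treated $t\to\infty$ at fixed $n$, non-Gaussian entries, or correlations between $A_{k\ell}$ and $A_{\ell k}$. Theorems 2 and 4 do not compare initial conditions with different laws. We do not know what happens for large $\tau$ at $\alpha=\alpha_c(\theta)$, nor whether a single critical $\tau$ separates parts (ii) and (iii). For a fixed matrix with varying strength, as in [CMN22], the range $1/\sqrt2<\inf_t\alpha(t)\le1$ is undecided.

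## A Proof of Theorem 1

We use Gaussian conditioning [Bol14] and time discretization, as in [CCM21]. A Volterra-type function then removes a truncation. We write the proof for one copy. For two copies, one makes two matrix-vector products at each time step, which also yields (6).

In this appendix, constants may depend on $T$ and $\kappa$. We write $|\boldsymbol v|_n^2=\frac1n\sum_kv_k^2$, and $\mathcal W$ for the quadratic Wasserstein distance.

**Matrix estimates.** There are $C,\varepsilon_0>0$ such that, with probability tending to one, for all $s,t\le T$:

- (a) $\|A_t\|\le C\sqrt n$ and $\|A_t-A_s\|\le C|t-s|^{1/3}\sqrt n$;
- (b) every principal submatrix of $B_t$ of size at most $\varepsilon_0n$ has norm at most $1/2$.

Indeed, the norm of a standard Gaussian $k\times k$ matrix exceeds $2\sqrt k+u$ with probability at most $e^{-u^2/2}$ [DS01]. For (a), apply this to $A_0$, and with $u=\sqrt{jn}$ to each of the $2^j$ dyadic increments of level $j\ge1$; then sum over the levels. For (b), take $u=\sqrt n/10$ and a union bound over index sets and over a fixed fine grid of times; then use (a).

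**A truncated system.** Let $M\ge1$ exceed the initial abundances. Consider
$$\dot y_k=y_k(g_k\wedge M-y_k),\qquad \boldsymbol g=\boldsymbol 1+B_t\boldsymbol y,\qquad \boldsymbol y(0)=\boldsymbol x(0).$$
Then $0<y_k\le M$. By (8), replacing $g_k$ by $\tilde g_k$ changes $y_k(t)$ by at most $M\int_0^t|g_k-\tilde g_k|$.

Take a finite grid $(s_j)$ in $[0,T]$. Define a discrete scheme by using, on $[s_j,s_{j+1})$, the field
$$g_k(t)=1+\frac\mu n\sum_ly_l(s_j)+\frac{\xi_k^j}{\alpha(t)},\qquad \boldsymbol\xi^j=\frac{A_{s_j}\boldsymbol y(s_j)}{\sqrt n}.$$
By (a) and Gronwall's lemma, the scheme approximates $\boldsymbol y(t)$ and $A_t\boldsymbol y(t)/\sqrt n$ in $|\cdot|_n$, uniformly in $t\le T$, with error at most $C_M(\text{mesh})^{1/3}$.

The $k$-th rows of the matrices $A_{s_j}$ are a fixed linear image of a standard Gaussian vector $\omega_k$, and the $\omega_k$ are independent. Thus $\xi_k^j=\langle\omega_k,v_j\rangle$, where $v_j$ is determined by the initial data and by $\boldsymbol\xi^0,\dots,\boldsymbol\xi^{j-1}$, and
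$$\langle v_i,v_j\rangle=\kappa(s_i,s_j)\,\frac1n\sum_ky_k(s_i)y_k(s_j).$$
Orthonormalize the $v_j$ successively, adding an arbitrary new direction in case of linear dependence. Each new direction is determined by the past and is orthogonal to the directions already revealed. Hence $\xi_k^j=\sum_{i\le j}c_{ji}z_k^i$, where the $z_k^i$ are i.i.d. standard Gaussians independent of the initial data, and the random coefficients satisfy $|c_{ji}|\le M$.

The empirical law of $(x_k(0),(z_k^i)_i)$ converges in $\mathcal W$. So the empirical law of $(x_k(0),(\xi_k^j)_j)$ is at a vanishing $\mathcal W$-distance from $\mathrm{Law}(x_0)\otimes\mathcal N(0,(\langle v_i,v_j\rangle))$. Now $y_k(s_j)$ is a bounded continuous function of $x_k(0)$, of the earlier $\xi_k^i$ and of the earlier empirical means. By induction on $j$, these means and the Gram matrix converge in probability to deterministic limits.

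Let the mesh tend to zero. By completeness of $\mathcal W$, the empirical law of $(x_k(0),y_k,(A_t\boldsymbol y)_k/\sqrt n)$ in $\mathbb R\times L^2\times L^2$ converges in probability to a deterministic limit. Gaussianity, independence from $x_0$ and the covariance identity pass to $\mathcal W$-limits. So does the differential equation, whose solution depends continuously on the field in $L^2$. The limit therefore solves the truncated form of (5).

By Lemma 1, the limiting field is Gaussian with mean and variance bounded uniformly in $M$. Hence, with probability tending to one,

$$\int_0^T|(\boldsymbol g-M)_+|_n^2\,dt\le Ce^{-cM^2}. \tag{23}$$

**Removing the truncation.** Let $\boldsymbol w=\boldsymbol x-\boldsymbol y$ and $V=\frac1n\sum_kV_k$, where
$$V_k=y_k\log(y_k/x_k)-y_k+x_k\ge(\sqrt{x_k}-\sqrt{y_k})^2 .$$
A direct computation gives
$$\dot V_k=\frac{\dot y_k}{y_k}V_k+w_k\big[((B_t-I)\boldsymbol w)_k+(g_k-M)_+\big],\qquad \frac{\dot y_k}{y_k}\le M.$$
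Split $\boldsymbol w=\boldsymbol w^-+\boldsymbol w^+$ according to whether $x_k\le2M$ or $x_k>2M$. In the first case $w_k^2\le6MV_k$, and in the second $V_k\ge M/6$.

As long as $V\le\varepsilon_0/6$, the vector $\boldsymbol w^+$ has at most $\varepsilon_0n$ nonzero entries. By (a) and (b),
$$\tfrac1n\boldsymbol w^T(B_t-I)\boldsymbol w\le-\tfrac14|\boldsymbol w|_n^2+C|\boldsymbol w^-|_n^2 .$$
Therefore
$$\dot V+\tfrac18|\boldsymbol w|_n^2\le CMV+2|(\boldsymbol g-M)_+|_n^2 .$$
Since $V(0)=0$, Gronwall's lemma and (23) bound both $V$ and $\int|\boldsymbol w|_n^2$ by $Ce^{CM-cM^2}$. For large $M$, $V$ never reaches $\varepsilon_0/6$, so $\boldsymbol x$ exists on $[0,T]$.

This bound tends to zero as $M\to\infty$. The same completeness argument shows that the empirical law of the untruncated system converges, and that its limit solves (5). The limits for different $T$ are consistent. ∎

## B Remaining computations

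### B.1 Proof of Lemma 3

**A comparison inequality.** We adapt the interpolation proof of the Sudakov-Fernique inequality [Cha05]. For a continuous function $G$ on $[0,r]$, let
$$\mathcal L(G)=\log\Big(e^{G(0)}+\int_0^re^{u+G(u)}du\Big).$$
Let $G_0,G_1$ be centered continuous Gaussian processes vanishing at $0$, such that
$$\omega(u,u'):=\|G_1(u)-G_1(u')\|^2-\|G_0(u)-G_0(u')\|^2\ge0 .$$
Write $\langle\cdot\rangle$ for the average over independent $u,u'$ with law proportional to $e^{G_\lambda(u)}(\delta_0+e^udu)$. Since $\mathcal L(G_\lambda)\ge0$, (G1) gives

$$\frac d{d\lambda}\mathbb E(1+\mathcal L(G_\lambda))^2=\mathbb E\Big[\langle\omega(u,0)\rangle+\tfrac12\mathcal L(G_\lambda)\langle\omega(u,u')\rangle\Big]\ge0. \tag{24}$$

Now let $I=[s,t]\subset[t_0,\infty)$ and $r=a(I)$. Let $W$ be a centered continuous Gaussian process with stationary increments and $W(0)=0$. Suppose that

$$\|\eta(I')\|^2\le\sigma^2q\,a(I')^2+\|W(a(I'))\|^2\qquad\text{for all intervals }I'\subset I. \tag{25}$$

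Define $G_0$ by $G_0(a([s,t']))=\eta([s,t'])$. Since $b\ge c$, (7) gives $X(I)\le(\log(Cx(s)))_++\mathcal L(G_0)$. Take $G_1(u)=\sigma\sqrt qZu+W(u)$ with $Z$ independent of $W$, and put $Y=1+\sigma\sqrt qZ$. Define
$$\zeta=\begin{cases}\max_{u\le r}\big(W(u)-|Y|u/2\big)&\text{if }Y<0,\\[2pt] \max_{u\le r}\big(W(r-u)-W(r)-Yu/2\big)&\text{if }Y>0.\end{cases}$$
Bounding the integral in each case, we get
$$\mathcal L(G_1)\le(rY+W(r))_++\zeta+\log(1+2/|Y|).$$
The last term is in $L^2$. By (24),

$$\|X(I)\|\le C_q+\big\|(rY+W(r))_++\zeta\big\|. \tag{26}$$

By time reversal, given $Y$, the variable $\zeta$ has in both cases the law of $\max_{u\le r}(W(u)-|Y|u/2)$.

**A first bound.** Let $f(\rho)$ be the supremum of $\|X(I)\|/\bar\tau$ over all $\tau$, all initial laws, and all $I\subset[t_0,\infty)$ with $a(I)=\rho\bar\tau$. By Lemma 1, $f(\rho)\le C\rho$. Let $\bar q=\limsup_{\rho\to\infty}f(\rho)^2/\rho^2$. For every $q>\bar q$,

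$$\|X(I)\|^2\le q\,a(I)^2+C_q\bar\tau a(I). \tag{27}$$

By (13), condition (25) holds with $W$ a Brownian motion of variance $C_q'\bar\tau$ per unit time. Then (26) gives $\bar q\le\Psi(\sigma^2q)$. Letting $q\downarrow\bar q$ shows that $\bar q\le q^*$. So (27) holds for every $q>q^*$.

**The sharp bound.** Let $W_1(u)=\int_0^u\xi$, where $\xi$ is the centered Gaussian process with covariance $e^{-|u-u'|}$. Its variance $v_1(u)=2(u-1+e^{-u})$ satisfies
$$\tfrac12\min(u^2,u)\le v_1(u)\le2u .$$
Let $\zeta_1(y)=\sup_{u\ge0}(W_1(u)-yu)$ for $y>0$. Then

$$\mathbb E\zeta_1(y)\le1/y,\qquad\|\zeta_1(y)\|\le C/y^2. \tag{28}$$

The first bound is the Sudakov-Fernique comparison with a Brownian motion of variance $2$ per unit time and the same drift. The second follows from Minkowski's and Hölder's inequalities, since
$$\zeta_1(y)\le\int_0^\infty|\xi(u)|\,\mathbf 1_{\{W_1(u)\ge yu\}}\,du\qquad\text{and}\qquad\mathbb P(W_1(u)\ge yu)\le e^{-y^2u/4}.$$

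Take $\varepsilon$ small, then $L=K_1\bar\tau$ with $K_1$ large depending on $\varepsilon$. Set
$$v(r)=\varepsilon^2L^2v_1(r/L)+\varepsilon^4Lr .$$
Since $v(r)\le C\bar\tau r$, the lemma follows from the claim

$$\|X(I)\|^2\le q^*a(I)^2+v(a(I)). \tag{29}$$

For $a(I)\le L$, this follows from (27) with $q=q^*+\varepsilon^2/2$.

Suppose that (29) holds whenever $a(I)\le r$, for some $r\ge L$, and take $I$ with $a(I)=r$. By (13) and $\sigma^2<2$, condition (25) holds with $q=q^*$ and
$$W(u)=\sigma\varepsilon L\,W_1(u/L)+2\varepsilon^2\sqrt L\,W_2(u),$$
where $W_2$ is an independent standard Brownian motion. By (12) and the concavity of $\Psi$,
$$\mathbb E(rY+W(r))_+^2\le q^*r^2+p^*\|W(r)\|^2\le q^*r^2+\gamma v(r)+4\varepsilon^4Lr .$$

To bound $\zeta$, share the drift $|Y|/2$ equally between the two parts of $W$. Apply (28) and (G3) to the first part. For the second, use (G3) and $\mathbb E\sup_u(W_2(u)-yu)=1/(2y)$. This gives
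$$\mathbb E\,|Y|\zeta\le C\varepsilon^2L\Big(\mathbb E\min\Big(1,\frac\varepsilon{|Y|}\Big)+\varepsilon^2\Big),\qquad \mathbb E\zeta^2\le C\varepsilon^2Lr\Big(\mathbb E\min\Big(1,\frac{\varepsilon^4}{Y^4}\Big)+\varepsilon^2\Big).$$
Since $Y\ne0$ almost surely, both brackets tend to zero with $\varepsilon$. Also $\|W(r)\|^2\le C\varepsilon^2Lr$. Squaring (26), we obtain
$$\|X(I)\|^2\le q^*r^2+\gamma v(r)+o(\varepsilon^2)Lr+Cr,$$
uniformly in $r\ge L$. Now $v(r)\ge\varepsilon^2Lr/2$ and $\gamma<1$. For $\varepsilon$ small and $K_1$ large, the right side is therefore at most $q^*r^2+\frac{1+\gamma}2v(r)$.

Since $\|X(I)\|$ is uniformly Lipschitz in the endpoints of $I$, this margin extends (29) to all intervals with $a(I)$ slightly larger than $r$. The set of $r$ up to which (29) holds is also closed, so (29) holds for every interval. ∎

### B.2 Proof of (17)

Let $\tau\le1$, $r\ge1$ and $J_r=[u+r,u+2r]$. By (8),
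$$\pi_r:=\int_{J_r}R(t,u)\,dt\le\min\big(e^{-X([u,u+r])},\,X(J_r)\big).$$
We distinguish three cases.

- If $y^*>r^{-1/4}$, then by (11) we have $X([u,u+r])\ge r^{3/4}/2$, outside an event of probability $Cr^{-1/2}$.
- If $y^*<-r^{-1/4}$, apply (15) at the times $2^ir$. Outside an event of probability $Cr^{-1/2}$, we have $H([0,t])\le-tr^{-1/4}/2$ for all $t\ge r$. Since $x(t)\le x_0e^{H([0,t])}$, this gives $X(J_r)\le C/r$.
- The event $|y^*|\le r^{-1/4}$ has probability at most $Cr^{-1/4}$.

Hence $\mathbb E\pi_r^2\le\mathbb E\pi_r\le Cr^{-1/4}$. Lemma 1 with $p=16$ gives $\|\max_{J_r}x\|\le Cr^{1/16}$. Since $R(t,u)\le x(t)$,
$$\mathbb E\int_{J_r}R(t,u)^2dt\le\big\|\max_{J_r}x\big\|\,\|\pi_r\|\le Cr^{-1/16}.$$
We sum over $r=1,2,4,\dots$ and bound the integral over $[u,u+1]$ by Lemma 1. ∎
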